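# Mode Collapse and a Sharp Depth Threshold in the Improved Quantum Denoising Diffusion Probabilistic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum diffusion models are designed to generate ensembles of quantum states. To mitigate their barren plateaus, Cao, Zhang, Tao and Su proposed an improved model in which every denoising step superposes the data state with a trainable auxiliary state. We ask which ensembles this model can generate. On $n$ qubits and with polynomially many steps, it generates only one fixed state plus Haar noise, up to an exponentially small error. This holds for all circuits and all parameter values. Nevertheless, the model is universal, and we determine its cost up to an additive constant. For every ensemble of $m\ge2$ linearly independent states, the least number of steps that gives arbitrarily small error lies between $2^{n+1}+m-3$ and $2^{n+1}+m+1$. The upper bound holds for all ensembles of $m$ states. For two states the exponential cost is due to post-selection: if both outcomes of the control qubit are kept, two steps suffice.

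## I. Introduction

Quantum generative models learn from samples and then prepare new ones on a quantum device. Early examples include quantum generative adversarial networks [1] and quantum circuit Born machines [2]. The quantum denoising diffusion probabilistic model (QuDDPM) [3] is designed to learn a whole *ensemble* of pure states. It does so by transporting Haar-random inputs to the target through a sequence of trainable steps.

Like other variational methods, QuDDPM is exposed to barren plateaus (BPs) [4]. Cao, Zhang, Tao and Su [5] attributed its BPs to the Haar-random inputs and proposed an *improved QuDDPM*. Each step of their model adds a trainable auxiliary state to the data state and renormalizes. Their experiments learn a single ground state, or one ground state per Hamiltonian. This leaves open whether the improved model can still generate ensembles, even a mixture of two states.

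Existing results do not decide the question. Tran *et al.* [6] proved universality for projected ensembles, whose diversity comes from measurement outcomes. The improved QuDDPM post-selects its only measurement. Mo, Zhang and Zhuang [7] showed that outputs along a fixed measurement record gradually lose their dependence on the input. Their theorems average over Haar-random monitored circuits and do not cover trained circuits.

On the classical side, push-forward models with a bounded Lipschitz constant are known to have difficulty with separated modes and heavy tails [8, 9]. Here the Lipschitz constant of even one step is unbounded. Networks of normalization layers can classify any $m$ points with $O(m)$ layers [10], but that construction places general linear maps between the normalizations, and here only unitaries are available.

In this work, we show that the improved QuDDPM suffers mode collapse at every parameter value. After $T\le 2^{n+1}-3$ steps, every 1-Lipschitz function of the output has variance at most $1/(2^{n+1}-T-2)$. This is optimal up to a shift of three in $T$. For $T\ll2^n$, the whole backward process is close to a single step.

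Furthermore, we locate the depth at which the collapse ends. The first ensemble of two states becomes reachable at $2^{n+1}+O(1)$ steps, and each further linearly independent state costs one more step, up to a total error of four steps. To our knowledge, these are the first lower bounds and the first universality theorem for this architecture.

## II. Overview of the improved QuDDPM

### A. Structure of the backward process

Let $n\ge1$ be the number of data qubits and put $d=2^{n+1}$. We regard $\mathbb C^{2^n}$ as $\mathbb R^d$ with inner product $x\cdot y=\operatorname{Re}\langle x|y\rangle$. Subspaces and orthogonality are real unless stated otherwise. We write $\mathbb S$ for the unit sphere and $\mathcal N(y)=y/\|y\|$.

We number the steps in the order in which they act. Step $t$ of the model of Ref. [5] is

$$
x\longmapsto \mathcal N\big(\sin\theta_t\,U_tx+\cos\theta_t\,a_t\big),\qquad t=1,\dots,T. \tag{1}
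$$

Here $U_t$ is the data circuit and $a_t$ is the state prepared by the auxiliary circuit. We allow arbitrary unitaries $U_t$ and unit vectors $a_t$, so our impossibility results cover every ansatz.

The input is Haar-random, that is, uniform on $\mathbb S$. As in the loss of Ref. [5], all inputs keep their weights, so a failed post-selection is repeated on the same input.

### B. Normal form

If some $\sin\theta_t=0$, the output is constant. All our impossibility results are immediate for such models, so we exclude them. Put $F_b(x)=\mathcal N(x+b)$. Step (1) equals $F_b\circ(\pm U_t)$ with $b=a_t\cos\theta_t/|\sin\theta_t|$. Since $U\circ F_b=F_{Ub}\circ U$, all unitaries can be moved to the input, where they preserve the Haar measure. It therefore suffices to study

$$
\Phi=F_{b_T}\circ\cdots\circ F_{b_1}, \tag{2}
$$

with arbitrary *shifts* $b_t\in\mathbb R^d$.

The unnormalized states are

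$$
z_0=x,\qquad z_t=z_{t-1}+\|z_{t-1}\|\,b_t, \tag{3}
$$

and $\Phi(x)=\mathcal N(z_T)$. This formula extends $\Phi$ to a scale-invariant function on $\mathbb R^d$, so the input may be replaced by a standard Gaussian vector $g\in\mathbb R^d$. The map $z\mapsto z+\|z\|b$ has Jacobian determinant $1+b\cdot\mathcal N(z)$, which is nonzero almost everywhere. Preimages of null sets are thus null, and $\Phi(g)$ is defined almost surely.

### C. Loss function and generation depth

Ensembles are probability measures on pure states, with global phases ignored. If two ensembles have average states $\rho$ and $\sigma$, the loss used in Ref. [5] equals

$$
\mathcal D_{\rm MMD}=\operatorname{Tr}(\rho-\sigma)^2 .
$$

We also use the 2-Wasserstein distance $W_2$ based on the trace distance, which metrizes weak convergence.

The *generation depth* $T^*(\mathcal E)$ is the least $T$ such that $T$-step models approximate $\mathcal E$ arbitrarily well in $W_2$. Every larger $T$ then works too, since $F_0$ is the identity on $\mathbb S$.

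## III. The mode collapse phenomenon

A step stretches distances without bound near $x=-b$. One might expect a few such steps to amplify small differences between inputs into separate clusters. The following lemma shows why they cannot.

**Lemma III.1.** *Let $V$ be a subspace containing $b_1,\dots,b_T$, and let $P$ be the projection onto $V^\perp$. Then $\|z_t\|\ge\|Px\|$ for all $t$. The map $\Phi$ is real analytic outside $V$, where*

$$
\|D\Phi(x)\|\le \frac1{\|Px\|}. \tag{4}
$$

*Proof.* Eq. (3) gives $Pz_t=Px$, which proves the first two claims. The map $\Phi$ successively normalizes $y_0=x$ and $y_t=\mathcal N(y_{t-1})+b_t=z_t/\|z_{t-1}\|$. Since $\|D\mathcal N(y)\|=1/\|y\|$, the chain rule gives

$$
\|D\Phi(x)\|\le\prod_{t=0}^T\frac1{\|y_t\|}=\frac1{\|z_T\|}\le\frac1{\|Px\|}.\qquad\blacksquare
$$

The proof shows that $\Phi$ does not expand the metric $\|dx\|/\|Px\|$ on $\mathbb S\setminus V$, which is hyperbolic when $V$ is a hyperplane. For infinitesimal shifts, the link to hyperbolic geometry is known from the Kuramoto model on a sphere [11]. Eq. (4) holds for shifts of any size.

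**Theorem III.2.** *Consider any $T$-step model. In (a) and (b), let the input be Haar-random and let $r=2^{n+1}-T\ge3$.*

*(a) Every $f:\mathbb S\to\mathbb R$ that is 1-Lipschitz for the Euclidean distance satisfies*

$$
\operatorname{Var}f(\Phi(x))\le\frac1{r-2}. \tag{5}
$$

*The supremum over $f$ and over models is at least $1/(r+1)$.*

*(b) If the average state of the target has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, then*

$$
\mathcal D_{\rm MMD}\ge\sum_{k\ge2}\Big(\sigma_k-\frac2{r-2}\Big)_+^2 . \tag{6}
$$

*(c) There is a one-step model $\Phi'$ such that, for every input distribution on which $\Phi$ is almost surely defined,*

$$
\mathbb E\|\Phi(x)-\Phi'(x)\|^2\le 7\,T\,\|\rho_{\rm in}\|_\infty, \tag{7}
$$

*where $\rho_{\rm in}$ is the average input state.*

*Proof sketch.* The shifts span at most $T$ real dimensions, so we may take $\|Pg\|^2$ to be chi-squared with $r$ degrees of freedom. Eq. (4) and the Gaussian Poincaré inequality give (a). Applying (a) to linear functions gives (b). On $V^\perp$ the model agrees exactly with a single step, and integrating Eq. (4) gives (c). The full proof is in Appendix A.

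Part (c) needs only a 1-design, for which its right side is $7T/2^n$. It therefore also covers inputs prepared by scrambling circuits, provided that their average state has small norm. For Haar inputs and $T\ll 2^n$, the output is close to $\mathcal N(x+v)$ for one fixed vector $v$.

## IV. The depth threshold for ensemble generation

### A. Necessary and sufficient depth

Theorem III.2 stops just below $T=2^{n+1}$. Two lemmas describe what happens beyond that point. They are proved in Appendices B and C.

The first says that $d-2$ steps cannot create separated clusters even in very small components of the state, which later steps might magnify. Recall that random variables $X_\ell$ are *tight* if $\sup_\ell\Pr(|X_\ell|>M)\to0$ as $M\to\infty$.

**Lemma IV.1.** *Let $z^{(\ell)}$ be the unnormalized outputs of a sequence of $(d-2)$-step models, and let $\chi_\ell\in\mathbb C^{2^n}$. Suppose that no $f_\ell(g)=\langle\chi_\ell|z^{(\ell)}(g)\rangle$ is almost surely zero. Then there are constants $c_\ell$ such that $\log|f_\ell(g)|-c_\ell$ is tight along a subsequence.*

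The second says that one step can split off one new state from a cluster that has been made one-dimensional. Fix positive weights $p_1,\dots,p_m$ with sum one. Let $k<m$, and let $y_1,\dots,y_k,u,u'$ be unit vectors with $u\perp u'$. We say that $(y_1,\dots,y_k;u,u')$ is *reached in $t$ steps* if there exist

- disjoint input events $E_1,\dots,E_k$ with probabilities $p_1,\dots,p_k$,
- a real random variable $\xi$ with atomless law on the remaining event $E$,
- $t$-step models $\Phi_\ell$ and positive numbers $\epsilon_\ell\to0$,

such that, in probability,

$$
\Phi_\ell\to y_j\ \text{ on }E_j,\qquad \frac{\Phi_\ell-u}{\epsilon_\ell}\to\xi u'\ \text{ on }E. \tag{8}
$$

**Lemma IV.2.** *Suppose that $(y_1,\dots,y_k;u,u')$ is reached in $t$ steps, with $k\le m-2$ and $y_j\ne u$ for all $j$. Then, for every unit vector $u''\perp u'$,*

$$
\big(F_{-u}(y_1),\dots,F_{-u}(y_k),\,-u';\ u',u''\big)
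$$

*is reached in $t+1$ steps.*

We can now state the main result.

**Theorem IV.3.** *Let $\mathcal E$ consist of $m\ge2$ distinct $n$-qubit pure states $\phi_1,\dots,\phi_m$ with positive weights $p_1,\dots,p_m$. Let $R$ be the complex dimension of their span. Then*

$$
2^{n+1}+R-3\ \le\ T^*(\mathcal E)\ \le\ 2^{n+1}+m+1. \tag{9}
$$

*Moreover, almost every choice of states and weights satisfies*

$$
T^*(\mathcal E)\ge m-\frac{m+1}{2^{n+1}}. \tag{10}
$$

*Proof sketch.*

- **Lower bound.** The span of the targets contains a complex plane orthogonal to the last $R-2$ shifts. Ratios of amplitudes in this plane are unchanged by the last $R-2$ steps. The earlier steps must therefore already separate two clusters. By Lemma IV.1, there must be at least $d-1$ of them.
- **Upper bound.** The first $d-1$ steps remove one real dimension of noise each. The next $m-1$ steps split off one state each. A triangular linear system writes the targets into small components of these states, and three final steps magnify those components.
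- **Generic bound.** We compare the $Td$ parameters of the model with the dimension of the family of targets.

The full proof is in Appendix D.

For linearly independent states, $R=m$, and the two sides of Eq. (9) differ by four. For almost every ensemble of any size, Eqs. (9) and (10) give $T^*=\Theta(2^n+m)$.

Universality also follows. If the support of an ensemble is covered by $m$ trace-distance balls of radius $\varepsilon$, then $2^{n+1}+m+1$ steps achieve $W_2$ error below $2\varepsilon$.

### B. The role of post-selection

The circuit of Ref. [5] measures one control qubit. Its two outcomes leave the unnormalized states

$$
\frac{\cos\theta_t\,a_t\pm\sin\theta_t\,U_tx}{\sqrt2},
$$

and Eq. (1) keeps the plus sign. Suppose instead that both outcomes are kept. Take $\theta_1=0$, so that the first step outputs $a_1$. Take $U_2=I$ and

$$
\cos\theta_2\,a_2=\frac{\sqrt{p_1}\phi_1+\sqrt{p_2}\phi_2}{\sqrt2},\qquad
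\sin\theta_2\,a_1=\frac{\sqrt{p_1}\phi_1-\sqrt{p_2}\phi_2}{\sqrt2}.
$$

The squared norms add to one by the parallelogram law, so this choice is valid. The two outcomes are $\sqrt{p_1}\phi_1$ and $\sqrt{p_2}\phi_2$. Thus two steps generate any two-state ensemble exactly, whereas the post-selected model needs at least $2^{n+1}-1$.

## V. Consequences at the reported system sizes

Consider the equal mixture of $|0\rangle^{\otimes n}$ and $|1\rangle^{\otimes n}$, the two symmetry-broken ground states of the Ising chain at zero field. The function $f(\psi)=|\langle0\cdots0|\psi\rangle|^2$ is 1-Lipschitz for the trace distance, and hence for the Euclidean distance. Its standard deviation on the target is $1/2$. Standard deviations of coupled random variables differ by at most their $L^2$ distance, so Eq. (5) gives

$$
W_2\ge\frac12-\frac1{\sqrt{2^{n+1}-T-2}}. \tag{11}
$$

The table evaluates our bounds for this target at the sizes used in Ref. [5].

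| Data qubits | Steps used | Steps necessary, by Eq. (9) | Lower bound on $W_2$, by Eq. (11) |
|---|---|---|---|
| 10 | 40 | 2047 | 0.477 |
| 5 | 60 | 63 | uninformative |
| 5 | 40 | 63 | 0.286 |

None of these models can approximate any two-state ensemble arbitrarily well. This is consistent with their reported success, since each experiment asks for one state at a time. Our impossibility results also apply to the conditional QuDDPM of Ref. [5] at each fixed value of the Hamiltonian parameters.

## VI. Conclusion and Discussion

At polynomial depth, the improved QuDDPM prepares a single state plus noise, and no choice of ansatz, loss or optimizer changes this. Ensembles of separated states become reachable at depth $2^{n+1}+O(1)$. An ensemble of $m$ linearly independent states has generation depth $2^{n+1}+m+O(1)$.

The upper bound is a statement about expressivity. It uses arbitrary auxiliary states, and its post-selection probabilities vanish as the error tends to zero. The exponential lower bound holds at constant error, by Eq. (11), while the additional term $R$ is proved only in the limit of vanishing error. We have not determined the exact additive constant, or the depth of special ensembles with $m\gg R$. Section IV B suggests keeping the discarded measurement outcomes. Whether that variant trains as well as the post-selected model remains open.

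## Appendix A: Proof of Theorem III.2

**Part (a).** Choose $V$ of dimension exactly $T$ containing the shifts. After extending $f$ to $\mathbb R^d$ and mollifying, we may assume that $f$ is smooth and 1-Lipschitz. Since $V$ has codimension $r\ge3$, almost every line parallel to a coordinate axis misses $V$. On these lines $f\circ\Phi$ is smooth and bounded. The Efron–Stein inequality and the one-dimensional Gaussian Poincaré inequality $\operatorname{Var}h\le\mathbb E(h')^2$ [12] give

$$
\operatorname{Var}f(\Phi(g))\le\mathbb E\|\nabla(f\circ\Phi)(g)\|^2\le\mathbb E\|Pg\|^{-2}=\frac1{r-2}.
$$

For sharpness, let $e_1,\dots,e_d$ be any orthonormal basis, and let $P_t$ project onto the span of $e_{t+1},\dots,e_d$. Choose

$$
b_1=e_1/\epsilon,\qquad b_t=e_t-e_{t-1}\quad(t\ge2). \tag{A1}
$$

For a unit vector $e$, we have $\mathcal N(e+\epsilon w)=e+\epsilon\big(w-(w\cdot e)e\big)+O(\epsilon^2)$. By induction, the state after $t$ steps is

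$$
e_t+\epsilon P_tx+O(\epsilon^2), \tag{A2}
$$

uniformly in $x\in\mathbb S$ as $\epsilon\downarrow0$.

Use $T-1$ such steps followed by $b_T=-e_{T-1}$, or use $b_1=0$ if $T=1$. The output tends to $\mathcal N(P_{T-1}x)$, which is uniform on the sphere of an $(r+1)$-dimensional space. Its coordinate along $e_d$ has variance $1/(r+1)$.

**Part (b).** Let $\mu=\mathbb E\Phi$ and $\rho=\mathbb E|\Phi\rangle\langle\Phi|$. If $\chi$ is a unit vector with $\langle\chi|\mu\rangle=0$, then

$$
\langle\chi|\rho|\chi\rangle=\operatorname{Var}\operatorname{Re}\langle\chi|\Phi\rangle+\operatorname{Var}\operatorname{Im}\langle\chi|\Phi\rangle\le\frac2{r-2}.
$$

By the min–max principle, the decreasingly ordered eigenvalues of $\rho$ satisfy $\rho_k\le2/(r-2)$ for $k\ge2$. The Hoffman–Wielandt inequality $\operatorname{Tr}(\rho-\sigma)^2\ge\sum_k(\rho_k-\sigma_k)^2$ gives Eq. (6).

**Part (c).** The unitary moved to the input in Section II B preserves $\|\rho_{\rm in}\|_\infty$ and can serve as the data circuit of $\Phi'$. We may therefore use Eq. (2). Let $V$ be the span of the shifts. Define vectors in $V$ by

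$$
v_0=0,\qquad v_t=v_{t-1}+\sqrt{1+\|v_{t-1}\|^2}\;b_t .
$$

Set $\Phi'=F_{v_T}$, with any unit value where it is undefined. For a unit vector $\hat x\in V^\perp$, Eq. (3) gives $z_t=\hat x+v_t$. Hence $\Phi(\hat x)=\Phi'(\hat x)$.

Write $x\in\mathbb S\setminus V$ as $\cos\alpha\,\hat x+\sin\alpha\,w$, with unit vectors $\hat x\in V^\perp$ and $w\in V$, and $0\le\alpha<\pi/2$. Put $s=\sin\alpha=\|x-Px\|$. Both $\Phi$ and $\Phi'$ satisfy Eq. (4) with this $V$. Integrating along the great circle from $\hat x$ to $x$ gives

$$
\|\Phi(x)-\Phi'(x)\|\le\min\Big\{2,\ 2\int_0^\alpha\frac{d\beta}{\cos\beta}\Big\}
=2\min\{1,\operatorname{artanh}s\}\le\frac{2s}{\tanh1}.
$$

The last step uses the convexity of $\operatorname{artanh}$ on $[0,1)$. The final bound is trivial for $x\in V$, where $s=1$.

For each vector $e$ of an orthonormal basis of $V$, we have $\mathbb E(e\cdot x)^2\le\langle e|\rho_{\rm in}|e\rangle$. Thus $\mathbb Es^2\le T\|\rho_{\rm in}\|_\infty$. Since $4/\tanh^21<7$, Eq. (7) follows. $\blacksquare$

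## Appendix B: Proof of Lemma IV.1

The lemma is related to doubling inequalities for algebraic functions [13]. Passing to a limit of normalized defining polynomials is a device also used in Ref. [14]. The ingredient specific to our model is Step 2, which gives a complex domain whose size does not depend on the sizes of the shifts.

Put $T=d-2$. Let $V_\ell$ be a $T$-dimensional subspace containing the shifts of the $\ell$th model, and let $P_\ell$ project onto $V_\ell^\perp$. After passing to a subsequence, $P_\ell\to P$, where $V=\ker P$ has codimension two.

The function $f_\ell$ is real analytic on the connected set $\mathbb R^d\setminus V_\ell$, so it is nonzero almost everywhere. Rescale $\chi_\ell$ so that $1$ is a median of $|f_\ell(g)|$. We show that $\log|f_\ell(g)|$ is then tight along a subsequence.

**Step 1: A polynomial equation of bounded degree.** Fix $\ell$ and write $\nu_t=\|z_t\|$. Then

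$$
z_t=x+\sum_{s=1}^t\nu_{s-1}b_s,\qquad \nu_t^2=\sum_{k=1}^d(z_t)_k^2. \tag{B1}
$$

Thus $\nu_t^2$ is a quadratic form in $x,\nu_0,\dots,\nu_{t-1}$. Also, $f_\ell$ is a linear form in $x,\nu_0,\dots,\nu_{T-1}$ with complex coefficients.

For $J\subseteq\{0,\dots,T-1\}$, put $\nu_J=\prod_{t\in J}\nu_t$. Eliminating squares in the order $\nu_{T-1},\dots,\nu_0$ gives

$$
f_\ell\,\nu_J=\sum_{J'}B_{JJ'}(x)\,\nu_{J'},
$$

where the $B_{JJ'}$ are polynomials of degree at most $T+1$. Since $\nu_\emptyset=1$, the number $f_\ell(x)$ is an eigenvalue of $B(x)$. Therefore

$$
Q_\ell(x,f_\ell(x))=0,\qquad Q_\ell(x,w)=\det\big(wI-B(x)\big). \tag{B2}
$$

The polynomial $Q_\ell$ is nonzero and has degree at most $(T+1)2^T$. The derivation uses only Eq. (B1), so it remains valid for complex $x$ and $\nu_t$ satisfying those relations.

**Step 2: A common complex domain.** We now let the $d$ real coordinates take complex values. This complexification is unrelated to the complex structure of the Hilbert space.

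For $y\in\mathbb C^d$ with $\operatorname{Re}\sum_ky_k^2>0$, let $\nu(y)$ be the principal square root of $\sum_ky_k^2$, and let $\mathcal N(y)=y/\nu(y)$. If $y\neq0$ is real and $\|h\|\le\|y\|/4$, then

$$
\Big|\sum_k(y+h)_k^2-\|y\|^2\Big|\le\frac9{16}\|y\|^2,
$$

so $\mathcal N(y+h)$ is defined. By smoothness, compactness and scale invariance, there is a constant $C=C(d)\ge1$ such that, for all such $y$ and $h$,

$$
\|\mathcal N(y+h)-\mathcal N(y)\|\le C\|h\|/\|y\|. \tag{B3}
$$

Take a real $x\notin V_\ell$ and a complex $x'$ with $\|x'-x\|\le\|P_\ell x\|/(4C^T)$. Run the recursion $y_t=\mathcal N(y_{t-1})+b_t$ from $y_0=x$ and from $y_0'=x'$. By Lemma III.1 and its proof, $\|y_0\|\cdots\|y_t\|=\|z_t\|\ge\|P_\ell x\|$. Induction with Eq. (B3) gives

$$
\frac{\|y_t'-y_t\|}{\|y_t\|}\le\frac{C^t\|x'-x\|}{\|z_t\|}\le\frac14\qquad(0\le t\le T).
$$

The complex recursion is therefore defined. The numbers $\nu_t'=\nu(y_0')\cdots\nu(y_t')$ and the vectors $z_t'=\nu_t'\mathcal N(y_t')$ satisfy Eq. (B1). This extends $f_\ell$ to a continuous function satisfying Eq. (B2). The extension is single-valued, because only principal square roots are used.

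Let $\Omega\subset\mathbb C^d$ be the union of the open balls with centers $x\in\mathbb R^d\setminus V$ and radii $\|Px\|/(8C^T)$. It is connected, because $V$ has codimension two. Any compact subset of $\Omega$ is covered by finitely many of these balls. Since $P_\ell\to P$, the extended $f_\ell$ is defined on that subset for all large $\ell$.

**Step 3: Passing to the limit.** Rescale each $Q_\ell$ to have a unit coefficient vector. Along a subsequence,

$$
Q_\ell\to Q=\sum_{k=k_0}^{k_1}h_k(x)w^k,
$$

where $h_{k_0}$ and $h_{k_1}$ are nonzero polynomials. Removing the zero set of a nonzero polynomial from a connected open subset of $\mathbb C^d$ leaves it connected. Hence $\Omega'=\Omega\setminus\{h_{k_0}h_{k_1}=0\}$ is open and connected. It contains almost every real point.

Given $0<\delta<1/2$, we can therefore choose a compact connected set $K\subset\Omega'$ with $\Pr(g\in K)>1-\delta$. On $K$, all coefficients of $Q$ are bounded, and the two extreme ones are bounded away from zero. So there is $M>1$ such that $Q(x,w)\ne0$ whenever $x\in K$ and $|w|\in\{1/M,M\}$. By uniform convergence, the same holds for $Q_\ell$ when $\ell$ is large.

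By Eq. (B2), $|f_\ell|$ then takes neither of the values $1/M$ and $M$ on $K$. Since $1$ is a median and $\Pr(g\in K)>1/2$, the set $K$ contains a point with $|f_\ell|\le1$ and a point with $|f_\ell|\ge1$. Connectedness forces $1/M<|f_\ell|<M$ throughout $K$. Thus

$$
\Pr\big(\big|\log|f_\ell(g)|\big|\ge\log M\big)<\delta
$$

for all large $\ell$, which proves tightness. $\blacksquare$

## Appendix C: Proof of Lemma IV.2

Since $\xi$ is atomless and $\Pr(E)>p_{k+1}$, there is $\tau$ such that $E_{k+1}=E\cap\{\xi<\tau\}$ has probability $p_{k+1}$. For $\eta>0$, append to $\Phi_\ell$ a step with shift

$$
b=-u+\epsilon_\ell(-\tau u'+\eta u'').
$$

Fix $\eta$ and let $\ell\to\infty$. On $E_j$ with $j\le k$, the new output tends in probability to $F_{-u}(y_j)$, because $y_j\ne u$. On $E$, Eq. (8) shows that it tends in probability to

$$
Y_\eta=\mathcal N\big((\xi-\tau)u'+\eta u''\big).
$$

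As $\eta\to0$, we have pointwise

$$
Y_\eta\to-u'\ \text{ on }\{\xi<\tau\},\qquad
\frac{Y_\eta-u'}\eta\to\frac{u''}{\xi-\tau}\ \text{ on }\{\xi>\tau\}.
$$

Take a sequence $\eta\to0$. For each $\eta$, choose $\ell$ so large that, with probability at least $1-\eta$, the new output is within $\eta^2$ of its $\ell\to\infty$ limit. The resulting $(t+1)$-step models satisfy Eq. (8) for the new configuration. The scales are the numbers $\eta$, and the new random variable is $1/(\xi-\tau)$, which is atomless. $\blacksquare$

## Appendix D: Proof of Theorem IV.3

### 1. Lower bound

Distinctness of the states gives $R\ge2$. Suppose that a sequence of models with $T=(d-2)+(R-2)$ steps has output ensembles converging to $\mathcal E$.

Let $H$ be the complex span of the targets. For the $\ell$th model, the conditions $\langle\chi|b_t\rangle=0$ for $t>d-2$ impose at most $R-2$ complex constraints on $\chi\in H$. Choose a two-dimensional complex subspace $A_\ell\subseteq H$ satisfying them. After passing to a subsequence, $A_\ell\to A\subseteq H$.

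The projections of the $\phi_j$ onto $A$ span $A$ over $\mathbb C$. Relabel so that those of $\phi_1$ and $\phi_2$ form a basis. Choose $\chi^1,\chi^2\in A$ with $\langle\chi^k|\phi_j\rangle=\delta_{jk}$ for $j,k\in\{1,2\}$. Choose also $\chi^k_\ell\in A_\ell$ converging to $\chi^k$. By Eq. (3),

$$
f^k_\ell:=\langle\chi^k_\ell|z_T\rangle=\langle\chi^k_\ell|z_{d-2}\rangle .
$$

The output is $\mathcal N(z_T)$, and every neighborhood of the state $\phi_j$ receives probability at least $p_j-o(1)$. Hence, for every $\eta>0$,

$$
\liminf_\ell\Pr\big(|f^2_\ell|<\eta|f^1_\ell|\big)\ge p_1,\qquad
\liminf_\ell\Pr\big(|f^1_\ell|<\eta|f^2_\ell|\big)\ge p_2 . \tag{D1}
$$

In particular, neither function is almost surely zero for large $\ell$.

Applying Lemma IV.1 twice gives a subsequence and constants $c_\ell$ for which $\log|f_\ell^2/f_\ell^1|-c_\ell$ is tight. So $\log|f_\ell^2/f_\ell^1|$ lies in an interval of fixed length with probability at least $1-\frac12\min(p_1,p_2)$. By Eq. (D1), for large $\ell$ this interval contains points below $\log\eta$ and above $-\log\eta$. This is impossible for small $\eta$. Hence $T^*\ge d+R-3$.

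### 2. Upper bound

**Step 1: Creating $m$ states.** Call unit vectors $u_0,\dots,u_m$ a *chain* if $u_t\perp u_{t-1}$ for all $t\ge1$. Given a chain, apply Eq. (A2) with $t=d-1$, $e_{d-1}=u_0$ and $e_d=u_1$. It shows that $(\,;u_0,u_1)$ is reached in $d-1$ steps, with $\xi=x\cdot u_1$.

Now apply Lemma IV.2 repeatedly. After $k$ applications, the configuration is $(y_1,\dots,y_k;u_k,u_{k+1})$ with $y_k=-u_k$. The hypothesis $y_j\ne u_k$ always holds. It is clear for $j=k$. For $j<k$, the vector $y_j$ is a value of $F_{-u_{k-1}}$ on $\mathbb S\setminus\{u_{k-1}\}$, so

$$
y_j\cdot u_{k-1}<0=u_k\cdot u_{k-1}.
$$

After $m-1$ applications, models with $d+m-2$ steps approximate the distribution on $\mathbb S$ that has weight $p_j$ at

$$
y_j=F_{-u_{m-2}}\circ\cdots\circ F_{-u_{j+1}}(-u_j)\quad(j<m),\qquad y_m=u_{m-1}. \tag{D2}
$$

Here we used that $F_{-u_j}$ fixes $-u_j$. The composition is empty for $j\ge m-2$.

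**Step 2: Encoding the targets.** Choose a unit vector $e$ with $\langle e|\phi_j\rangle\ne0$ for all $j$, and put $L=\mathbb Ce$. Up to a global phase, $\phi_j=\mathcal N(e+w_j)$ with $w_j\in L^\perp$.

The vectors $\bar u_t=\mathrm i^te$ form a chain in $L$. Let $\beta_1,\dots,\beta_{m-1}\in L^\perp$, let $\beta_m=0$, and let $\delta>0$ be small. Put $u_0=\bar u_0$. Obtain $u_t$ by orthogonalizing $\bar u_t+\delta\beta_t$ against $u_{t-1}$ and normalizing. By induction the removed component is $O(\delta^2)$, so this is a chain with

$$
u_t=\bar u_t+\delta\beta_t+O(\delta^2).
$$

Suppose that $y=\bar y+\delta\omega+O(\delta^2)$, with $\bar y\in L\setminus\{\bar u_t\}$ and $\omega\in L^\perp$. Then

$$
F_{-u_t}(y)=F_{-\bar u_t}(\bar y)+\delta\,\frac{\omega-\beta_t}{\|\bar y-\bar u_t\|}+O(\delta^2).
$$

We apply this expansion to Eq. (D2). The denominators are nonzero by Step 1 applied to the chain $(\bar u_t)$. The component of $y_j$ in $L^\perp$ is therefore $\delta\omega_j+O(\delta^2)$, where

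$$
\omega_m=\beta_{m-1},\qquad\omega_{m-1}=-\beta_{m-1},\qquad
\omega_j=-\sum_{t=j}^{m-2}\gamma_{jt}\beta_t\quad(j\le m-2).
$$

The coefficients $\gamma_{jt}$ are positive and do not depend on the $\beta_t$.

Set $c=(w_m+w_{m-1})/2$ and $\beta_{m-1}=(w_m-w_{m-1})/2$. Solving successively for $\beta_{m-2},\dots,\beta_1$, we obtain

$$
\omega_j+c=w_j\qquad\text{for all }j.
$$

**Step 3: Reading out.** Append three steps with shifts

$$
e/\epsilon,\qquad \mathrm ie-e,\qquad -\mathrm ie+\epsilon\delta(e+c).
$$

Let $\Pi$ project onto $L^\perp$. By Eq. (A2), the first two steps send $y\in\mathbb S$ to $\mathrm ie+\epsilon\Pi y+O(\epsilon^2)$. As $\epsilon\downarrow0$, the three steps therefore converge to the continuous map

$$
y\longmapsto\mathcal N\big(\Pi y+\delta(e+c)\big).
$$

The convergence is uniform on $\mathbb S$, because the argument of $\mathcal N$ has norm at least $\delta$. This map sends $y_j$ to $\mathcal N(e+w_j+O(\delta))$.

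For each small $\delta$, the ensemble of these states with weights $p_j$ is thus a limit of outputs of models with $d+m+1$ steps. The set of such limits is closed. Letting $\delta\to0$ proves $T^*\le d+m+1$.

### 3. Generic bound

We use the following published facts.

- The volume of the fibers of a semialgebraic family of bounded sets, as a function of the parameters, is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [15].
- In this structure, dimension does not increase under definable images, closures, or preimages by finite-to-one definable maps. A definable subset of a manifold that has smaller dimension than the manifold has measure zero [16].

Let $\mathcal M(\mathcal E)=\mathbb E\,(|\psi\rangle\langle\psi|)^{\otimes m}$. This moment determines an ensemble of $m$ distinct states. Indeed, it determines the expectation of $\prod_j(1-|\langle\phi_j|\psi\rangle|^2)$, a nonnegative function that vanishes exactly on the support. Omitting one factor then determines each weight. Thus $\mathcal M$ is a finite-to-one semialgebraic map on the manifold of labeled states and weights. That manifold has dimension $m(d-2)+m-1$.

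For a $T$-step model, the real and imaginary parts of the entries of $\mathcal M$ are averages, over the unit ball, of bounded semialgebraic functions of the input and the shifts. Each is proportional to a difference of two volumes, so $\mathcal M$ is a definable function of $(b_1,\dots,b_T)\in\mathbb R^{Td}$. The closure of its image has dimension at most $Td$.

Since $\mathcal M$ is weakly continuous, this closure contains $\mathcal M(\mathcal E)$ whenever $T^*(\mathcal E)\le T$. Such ensembles therefore form a null set if $Td<m(d-1)-1$. This proves Eq. (10). $\blacksquare$
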